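# A Memory Lower Bound for Closed-Loop Online Model Updates in Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article asks how much of its history an online model update algorithm must retain. We study the networked model of Khatana, Chang and Wang, in which the output is the average of $N$ convex Lipschitz sub-system maps. Each sub-system has one input and one parameter, and measurements are exact. The algorithm must output a parameter vector, from which an unknown feedback law generates the next input. For $N\ge 50$ and $N\log_2T\le S\le T$, we construct a smooth model on which every randomized algorithm with $S$ bits of state has worst-case regret $\Omega(N^{-16}S^{-4}(ST)^{-150/N}\,T)$ over $T$ steps, even with unlimited communication and computation. In contrast, storing $O(N\sqrt T)$ samples gives regret $O(N)$. With $T^{o(1)}$ bits, the optimal regret is $T^{1-\Theta(1/N)}$. The least memory that guarantees regret $O(\sqrt T)$ in a fixed large network lies between $T^{1/8-O(1/N)}$ and $O(T^{1/4}\log T)$ bits.

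*Keywords:* model identification, online optimization, memory lower bounds, networked systems.

## I. Introduction

A predictive controller chooses its inputs from a model of the plant, and the resulting measurements are used to correct that model. In a network, it is attractive to make each correction from the newest measurement and then discard it. Khatana, Chang and Wang [1] propose such a scheme for the input-output map

$$\widehat y_\theta(u)=\frac1N\sum_{i=1}^N\phi_i(u_i,\theta_i),\tag{1}$$

where sub-system $i$ has input $u_i$, parameter $\theta_i$ and a convex Lipschitz map $\phi_i$. Their algorithm stores no historical data, and their Theorem 1 states an $O(\sqrt T)$ regret bound for a distributed surrogate of the squared output error.

The proof of that theorem uses convexity of the squared error in $\theta$. This holds for affine maps but can fail for convex ones, as $(\theta^2-1)^2$ shows. One may hope that a better update rule recovers the guarantee at the same storage cost. We show that in large networks no finite-precision rule does so uniformly over the model class. The obstacle is the discarded history: with it, the regret is bounded independently of $T$.

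### A. Literature Review

For affine models and exact data, gradient descent has bounded cumulative squared error [2]. Memory lower bounds are known for parities and related discrete classes [3], [4], high-accuracy linear regression [5], continual learning [6], and prediction with experts against an adaptive adversary [7]. The exponential bounds of [3], [4] concern strongly interacting parameters, and [7] assigns losses to experts freely. Neither is directly available in (1), where each term involves one parameter.

The closest results are memory-query trade-offs for convex problems, initiated by Marsden et al. [8] and recently strengthened in [9]. Blanchard [10] shows that deterministic algorithms with subquadratic memory need polynomially many queries in $1/\varepsilon$ to solve feasibility problems to accuracy $\varepsilon$. Yu and Blanchard [11] obtain exponential trade-offs at exponentially small accuracy. Gradient descent solves these problems with $O(\varepsilon^{-2})$ queries, which caps all such bounds. For (1) we obtain $\varepsilon^{-\Omega(N)}$ steps, already at an accuracy that is inverse polynomial in $N$ and the memory.

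The contributions are the following. They concern scalar inputs and parameters, exact data, $N\ge50$, and $N\log_2T\le S\le T$.

1. We construct a smooth convex model on which every randomized $S$-bit rule can be forced, with probability at least $1/2$, to have squared error $\Omega(N^{-16}S^{-4}(ST)^{-150/N})$ at each of $T$ steps (Theorem 1).
2. We give a deterministic $S$-bit rule with regret $O\big(N[1+TN^4\log^2T/S^2]^{N/(N+2)}\big)$ for every convex Lipschitz model (Theorem 2).
3. We transfer the lower bound to the surrogate regret of [1], using $O(N\log T)$ outputs (Corollary 2).

The lower bound is a minimax statement, and its model depends on $(N,S,T)$. It applies to rules that output a parameter of (1), not to arbitrary predictors. Against randomized rules, it uses the dependence of the input on the current estimate. The two theorems agree in form, but their numerical exponents do not match.

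Several ingredients are borrowed. The union bound over memory states at the start of a time window goes back to Borodin and Cook [12]. Revealing information only after earlier constraints are satisfied follows [8], and nesting such layers follows [10]. Codes appear in memory bounds in [6]. The upper bound uses the eluder argument of [13] and a determinant estimate in the spirit of [14]. The new step is to enforce an expanding code by additive tests, so that the costs of successive layers multiply while all layers operate at the same accuracy.

Section II fixes the framework. Section III constructs the model, and Section IV proves the lower bound. Section V gives the algorithm, Section VI derives consequences, and Section VII concludes.

### B. Definition and Notations

The letters $c,C$ denote positive absolute constants that may change between occurrences. The all-ones vector is $1_N$. Matrices are in boldface, $\sigma_j(\mathbf G)$ is the $j$th largest singular value, and $\|\mathbf G\|_*$ is the nuclear norm.

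Let $[M]=\{0,\dots,M-1\}$. A *word* is an element $x\in[M]^n$. Its *symbols* are the $n$ pairs in $\Gamma(x)=\{(i,x_i):1\le i\le n\}$. For a set $F$ of words, $\Gamma(F)=\bigcup_{x\in F}\Gamma(x)$.

## II. Agent Based System Framework

Inputs and parameters lie in $[0,1]^N$. At time $t$, the update rule announces $\theta(t)$, an input $u(t)$ is applied, and a scalar $\widehat y(t)$ is measured.

**Assumption 1.** There is $\theta^\star\in[0,1]^N$ with $\widehat y(t)=\widehat y_{\theta^\star}(u(t))$ for all $t$.

**Assumption 2.** Each $\phi_i:[0,1]^2\to\mathbb R$ is convex and $1$-Lipschitz.

We call the model *smooth* if each $\phi_i$ is also twice continuously differentiable, with Hessian of norm at most $1$.

**Assumption 3.** The input is $u(t)=\kappa(\theta(t))$, where $\kappa$ is an arbitrary fixed feedback law unknown to the update rule.

An *$S$-bit rule* has a state $z(t)\in\{0,1\}^S$, with $z(1)=0$, and evolves by

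$$\theta(t)=A_t(z(t),\omega),\qquad z(t+1)=B_t(z(t),u(t),\widehat y(t),\omega).$$

The measurable maps $A_t,B_t$ may depend on the model and on $T$. The random seed $\omega$ is not charged to memory. The rule sees the inputs of all sub-systems, so this definition covers every distributed algorithm that keeps $S$ bits in total between steps.

Since $\theta^\star$ fits the data exactly, the regret for the squared error is

$$\mathcal R_T=\sum_{t=1}^Te(t)^2,\qquad e(t)=\widehat y_{\theta(t)}(u(t))-\widehat y(t).$$

We consider integers $N,S,T$ with

$$N\ge50,\qquad T\ge 2,\qquad N\log_2T\le S\le T.\tag{2}$$

The lower limit on $S$ is the space needed to hold one parameter vector to precision $1/T$.

## III. Model Update Problem and the Discrete Reformulation

Our model forces the rule to choose parameters that encode words of a code. We first construct the code and then realize it by convex maps.

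**Lemma 1** *(An expanding code with additive checks).* Let $\ell\ge n\ge24$ be integers and let $\bar\rho\in(0,1]$. Let $M=n^m$ be the least power of $n$ with $M\ge112\,\ell\bar\rho^{-4}$. There are $r\le mn$ and maps $h_i:[M]\to\mathbb Z_n^r$ such that the code

$$\mathcal C=\Big\{x\in[M]^n:\sum_{i=1}^nh_i(x_i)=0\Big\}$$

has the following properties.

(a) Every $F\subseteq\mathcal C$ with $|F|\le\ell$ satisfies $|\Gamma(F)|\ge\frac34n|F|$.

(b) If each symbol is kept independently with probability $\bar\rho$, then with probability at least $3/4$ some codeword has all its symbols kept.

*Proof.* Let $Z$ be the least power of $n$ with $Z\bar\rho^n\ge100$. Then

$$Z(16\ell/M)^{n/4}\le100n\,7^{-n/4}\le1/20.\tag{3}$$

In particular $Z<M^n$. Define $r$ by $n^r=M^n/Z$, and choose all vectors $h_i(a)$ independently and uniformly.

Call a sequence of words *triangular* if each word has a symbol absent from all earlier words. Conditioning on all labels except that of the new symbol, one word at a time, shows that a triangular sequence of length $j$ lies in $\mathcal C$ with probability $n^{-rj}$.

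Suppose a sequence of $j\le\ell$ words has fewer than $\frac34nj$ symbols. Then more than $nj/4$ of its entries repeat an earlier entry in the same coordinate. There are at most $2^{nj}$ choices for the repeated positions, and each such entry has at most $\ell$ possible values. The number of these sequences is therefore at most $2^{nj}M^{nj}(\ell/M)^{nj/4}$. By (3), the probability that $\mathcal C$ contains a triangular one is at most $\sum_{j\ge1}20^{-j}=1/19$.

Assume it contains none. To obtain (a), it suffices to show that every set of at most $\ell$ codewords has a triangular ordering. Let $F$ be a minimal counterexample. No symbol belongs to exactly one word of $F$, since that word could be placed last. Hence $|\Gamma(F)|\le n|F|/2$. Moreover $|F|\ge4$, because any one, two or three distinct words have a symbol that occurs exactly once. Removing one word and using minimality gives

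$$|\Gamma(F)|\ge\tfrac34n(|F|-1)>n|F|/2,$$

a contradiction.

For (b), let $Y$ count the codewords whose symbols are all kept. Over both sources of randomness, $\mathbb EY=Z\bar\rho^n\ge100$. Any two distinct words form a triangular sequence. The number of kept symbols in one coordinate has second moment at most $(\bar\rho M)^2+\bar\rho M$. Thus

$$\mathbb EY^2\le\mathbb EY+n^{-2r}\big((\bar\rho M)^2+\bar\rho M\big)^n.$$

Since $\bar\rho M\ge112n$, Chebyshev's inequality gives

$$\Pr(Y=0)\le\frac1{100}+\Big(1+\frac1{\bar\rho M}\Big)^n-1\le0.02.$$

By Markov's inequality, the maps $h_i$ violate (b) with probability at most $0.08$. Some choice therefore satisfies both properties. ∎

Expansion makes it difficult to find codewords inside a hidden random set of symbols, even adaptively.

**Lemma 2** *(Adaptive search).* Let $\mathcal C$ satisfy Lemma 1(a), and let $1\le k\le Q$ with $2Q+1\le\ell$. Declare each symbol *open* independently with probability $\rho$. A deterministic procedure adaptively queries at most $Q$ distinct codewords, and each query reveals which symbols of that word are open. The probability that at least $k$ queried words have all their symbols open is at most

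$$\binom{2Q}{k}\rho^{nk/4}.$$

*Proof.* Let $U_j$ be the set of symbols of the first $j$ queries, and let

$$\mathcal L_j=\{x\in\mathcal C:|\Gamma(x)\cap U_j|>n/2\}.$$

These sets increase with $j$, and $\mathcal L_j$ contains the first $j$ queries. We have $|\mathcal L_j|\le2Q$. Otherwise, choose $2Q+1$ of its words, including the queries. Together they have at most

$$nj+\tfrac n2(2Q+1-j)<\tfrac34n(2Q+1)$$

symbols, contrary to (a).

List the words in the order in which they enter these sets, breaking ties lexicographically. The words entering at step $j$ are determined before query $j$ is answered.

Fix a set $I$ of $k$ positions among the first $2Q$. Whenever a word with position in $I$ enters, say at step $j$, mark its symbols outside $U_{j-1}$. At most $n/2$ of its symbols lie in $U_{j-1}$. If all $k$ positions are filled, (a) shows that at least $\frac34nk-\frac12nk=nk/4$ distinct symbols are marked.

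If these $k$ words are all queried and fully open, every marked symbol is eventually revealed and found open. Each symbol is marked before it is revealed, so it is open with conditional probability $\rho$ given everything revealed earlier. This event has probability at most $\rho^{nk/4}$. A union bound over $I$ completes the proof. ∎

Given (2), fix

$$n=\lfloor(N-1)/2\rfloor,\quad k=2S,\quad R=2^{32},\quad Q=Rk,\quad \ell=2Q+1,\quad L=\lceil\log_RT\rceil,$$

$$\rho_1=\dots=\rho_L=(16R)^{-4/n},\qquad\rho_{L+1}=(32k)^{-4/n},\qquad\bar\rho=\prod_{j=1}^{L+1}\rho_j.$$

Take the code from Lemma 1. Since $16R=R^{9/8}$ and $R^L\le RT$,

$$M\le112\,n\ell\,(RT)^{18/n}(64S)^{16/n}\le CNS(ST)^{18/n}.\tag{4}$$

**Additive tests.** The first $n$ sub-systems will hold a word $x$. The next $n$ will hold a word $x'$ that records the carries in the checks. The base-$n$ expansions of the entries of $x'$ contain $mn\ge r$ digits. Call the first $r$ of them $d_1(x'),\dots,d_r(x')$.

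Regard the components $h_{i,s}(a)$ as integers in $[n]$. For $\bar x=(x,x')\in[M]^{2n}$, define

- the *check tests* $\sum_{i=1}^nh_{i,s}(x_i)-n\,d_s(x')$, for $1\le s\le r$;
- the *symbol tests* $\mathbb 1\{x_i=a\}$, for $1\le i\le n$ and $a\in[M]$.

If $x\notin\mathcal C$, some check test is a nonzero integer, whatever $x'$ is. If $x\in\mathcal C$, some $x'$ makes all check tests vanish, because each sum is a multiple of $n$ between $0$ and $n(n-1)$.

Number the tests $p=2,\dots,J-1$, with the check tests first. Then $J=2+r+nM$ satisfies $2M\le J\le3nM$. Test $p$ has the form $\sum_{i\le2n}\tau_{p,i}(\bar x_i)$ with $|\tau_{p,i}|\le N^2$.

**The model.** Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and is supported in $(-\frac12,\frac12)$. Put $v_a=(a+\frac12)/M$ and $\bar u_p=(p+\frac12)/J$. For $i\le2n$, let

$$\psi_{0,i}=0,\qquad\psi_{1,i}(\theta)=1-\sum_{a\in[M]}\chi(2M(\theta-v_a)),$$

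$$\psi_{p,i}(\theta)=\sum_{a\in[M]}\tau_{p,i}(a)\chi(M(\theta-v_a))\quad(p\ge2).$$

With $\gamma=c_0N^{-3}J^{-2}$, define

$$\phi_i(u,\theta)=\frac{u^2}4+\frac{\theta^2}{4N}+\gamma\sum_{p\in[J]}\chi(J(u-\bar u_p))\,\psi_{p,i}(\theta),\qquad i\le2n.\tag{5}$$

Set $\phi_N(u,\theta)=u^2/4-\theta/4$. If one sub-system remains, give it the map $u^2/4$.

*Probe $p$* is the input $\bar u_p1_N$. It satisfies

$$N\Big(\widehat y_\theta(\bar u_p1_N)-\frac{\bar u_p^2}4\Big)=\Delta(\theta)+\gamma\sum_{i\le2n}\psi_{p,i}(\theta_i),\qquad\Delta(\theta):=\frac1{4N}\sum_{i\le2n}\theta_i^2-\frac{\theta_N}4.\tag{6}$$

Let $\varepsilon=\gamma/(2N)$. Probe $p$ *detects* $\theta$ if $|\widehat y_\theta(\bar u_p1_N)-\bar u_p^2/4|\ge\varepsilon$. The vector $\theta$ *represents* the codeword $x$ if $|\Delta(\theta)|<\gamma/2$ and there is $\bar x=(x,x')$ with $|\theta_i-v_{\bar x_i}|<1/(4M)$ for all $i\le2n$.

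**Lemma 3** *(Convex realization).* For a sufficiently small absolute constant $c_0$:

(i) The model is smooth and satisfies Assumption 2.

(ii) For each $x^\star\in\mathcal C$ there is $\theta^\star\in[0,1]^N$ whose output is $\bar u_p^2/4$ on every probe $p$, except the probes of the symbols in $\Gamma(x^\star)$.

(iii) If $\theta$ represents no codeword, some probe $p\le r+1$ detects it. If $\theta$ represents $x$, the probe of each symbol in $\Gamma(x)$ detects it.

*Proof.* (i) The bumps within each sum have disjoint supports. The first and second derivatives of the sum in (5) are therefore bounded by $CN^2J^2$. For small $c_0$, the last term of (5) has gradient and Hessian of norm at most $1/(2N)$. The quadratic part has Hessian $\operatorname{diag}(\frac12,\frac1{2N})$. Convexity and both norm bounds follow. They are immediate for the other sub-systems.

(ii) Append the correct carries to $x^\star$ to obtain $\bar x^\star$. Set $\theta_i^\star=v_{\bar x_i^\star}$ for $i\le2n$ and $\theta_N^\star=\frac1N\sum_{i\le2n}(\theta_i^\star)^2$. Any remaining parameter is arbitrary. Both terms on the right of (6) vanish for the stated probes.

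(iii) If $|\Delta(\theta)|\ge\gamma/2$, probe $0$ detects $\theta$. Otherwise, by (6), it suffices to find $p$ with $|\sum_i\psi_{p,i}(\theta_i)|\ge1$.

If some $\theta_i$ with $i\le 2n$ is at distance at least $1/(4M)$ from every $v_a$, then $\psi_{1,i}(\theta_i)=1$. All other terms are nonnegative, so $p=1$ works. In the remaining case $\theta$ rounds to some $\bar x=(x,x')$, and for $p\ge2$ the sum equals test $p$ at $\bar x$. Use a nonzero check test if $x\notin\mathcal C$, and the test of any symbol of $x$ otherwise. ∎

## IV. Lower Bound for Online Model Updates

The feedback law ranks the symbols in hidden layers and always probes a lowest-ranked symbol of the current word. To learn about one layer, the rule must repeatedly find codewords that pass all the layers below it.

For each symbol $\alpha$ and each $1\le j\le L+1$, draw an independent bit $\xi_j(\alpha)$ that equals $1$ with probability $\rho_j$. The *depth* of $\alpha$ is the number of initial ones in $\xi_1(\alpha),\dots,\xi_{L+1}(\alpha)$. The depth of a word is the least depth of its symbols. Define $\kappa_\xi(\theta)$ as follows.

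- If $\theta$ represents no codeword, apply the first probe $p\le r+1$ that detects it.
- If $\theta$ represents a codeword of depth at most $L$, apply the probe of its first symbol of least depth.
- If $\theta$ represents a codeword of depth $L+1$, apply probe $0$.

In the *nominal run*, inputs are generated by $\kappa_\xi$ and the rule receives the measurement $\bar u_p^2/4$ after probe $p$. This run is defined for every $\xi$. The rule *plays* $x$ at time $t$ if $\theta(t)$ represents $x$.

**Lemma 4** *(The last layer is not reached).* Fix an $S$-bit rule and its seed. With probability at least $7/8$ over $\xi$, the nominal run plays no codeword of depth $L+1$ in $T$ steps.

*Proof.* We use three claims.

*Claim 1: Fix $1\le j\le L+1$, all layers except $\xi_j$, a starting time and a starting state. Call $\alpha$ open if $\xi_j(\alpha)=1$. The nominal run from this state can be simulated by a procedure as in Lemma 2 that queries exactly the distinct played codewords of depth at least $j-1$.*

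*Proof.* If no codeword is played, the input does not depend on $\xi$. For a played codeword, the fixed layers $\xi_1,\dots,\xi_{j-1}$ determine whether its depth is below $j-1$. If it is, they also determine its symbols of least depth, and hence the input. Otherwise, one query reveals $\xi_j$ on its symbols, which together with the fixed layers determines the input. A repeated word needs no new query. □

A queried word is fully open exactly when its depth is at least $j$.

*Claim 2: With probability at least $15/16$, the following holds for all $1\le j\le L$. Every time interval that contains plays of $k$ distinct codewords of depth at least $j$ contains plays of more than $Q$ distinct codewords of depth at least $j-1$.*

*Proof.* Fix $j$, a time $t$ and a state $z\in\{0,1\}^S$. Run the simulation of Claim 1 from $(t,z)$, stopping after time $T$ or before query $Q+1$. By Lemma 2, it finds $k$ fully open words with probability at most

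$$\binom{2Q}{k}\rho_j^{nk/4}\le\Big(\frac{2\mathrm eR}{16R}\Big)^k\le2^{-k}.$$

The union bound over all $(j,t,z)$ is at most

$$LT\,2^{S-k}\le T^2\,2^{-S}\le T^{2-N}\le1/16.$$

It covers the state actually held at the start of any interval, however that state depends on $\xi$. □

*Claim 3: On the event of Claim 2, the run plays fewer than $k$ distinct codewords of depth at least $L$.*

*Proof.* We show by induction on $j\le L$ that an interval with $k$ distinct codewords of depth at least $j$ has length at least $R^jk$. This is clear for $j=0$. For $j\ge1$, the interval contains more than $Rk$ distinct codewords of depth at least $j-1$. Cutting after every $k$th first occurrence produces $R$ disjoint subintervals, each with $k$ such words. Each has length at least $R^{j-1}k$, which completes the induction. The claim follows from $R^Lk>T$. □

Finally, apply Claim 1 with $j=L+1$ from the initial state at time $1$, stopping before query $k+1$. By Lemma 2, the probability of finding even one fully open word is at most $2k\rho_{L+1}^{n/4}=1/16$. On the event of Claim 2, this simulation covers the entire run by Claim 3. The total failure probability is at most $1/8$. ∎

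**Theorem 1** *(Regret of bounded-memory updates).* Let (2) hold. There are a smooth model satisfying Assumption 2 and a number $\varepsilon>0$ with

$$\varepsilon^2\ge c\,N^{-16}S^{-4}(ST)^{-150/N}$$

for which the following is true. For every randomized $S$-bit rule, there are $\theta^\star$ and $\kappa$ as in Assumptions 1 and 3 such that

$$\Pr\big(|e(t)|\ge\varepsilon\text{ for all }1\le t\le T\big)\ge\tfrac12.$$

In particular, $\mathbb E\mathcal R_T\ge T\varepsilon^2/2$.

*Proof.* Use the model of Section III. By Lemma 1(b), a codeword of depth $L+1$ exists with probability at least $3/4$. By Lemma 4, with probability at least $5/8$ over $(\xi,\omega)$, such a word exists and none is played. Hence we can fix $\xi$ so that a codeword $x^\star$ of depth $L+1$ exists and, with probability at least $5/8$ over $\omega$, the nominal run plays no word of that depth.

Take $\kappa=\kappa_\xi$, and take $\theta^\star$ from Lemma 3(ii). The law probes only symbols of depth at most $L$, so it never probes a symbol of $x^\star$. The true measurements therefore equal the nominal ones, and the two runs coincide. By Lemma 3(iii), $|e(t)|\ge\varepsilon$ unless a word of depth $L+1$ is played.

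It remains to estimate $\varepsilon=c_0/(2N^4J^2)\ge cN^{-6}M^{-2}$. By (4),

$$\varepsilon^2\ge cN^{-16}S^{-4}(ST)^{-72/n},$$

and $72/n\le144/(N-2)\le150/N$ for $N\ge50$. ∎

For a deterministic rule, the inputs in Theorem 1 form a fixed sequence, so the bound also holds in open loop.

## V. Online Model Update Algorithm with Stored Samples

We next show that stored samples remove the difficulty. Put $\nu=1$ under Assumption 2, and $\nu=3/2$ if the model is also smooth. The *residual* of a sample $(u,y)$ is the function $g(\theta)=\widehat y_\theta(u)-y$. In this section $k$ is a free index.

**Lemma 5** *(Errors of consistent estimates).* Let Assumption 2 hold, and let $b,k\ge1$ be integers. Let $g_1,\dots,g_k$ be residuals, and let $\theta^1,\dots,\theta^{k+1}$ lie in an axis-parallel cube of side $1/b$ in $[0,1]^N$. If $|g_s(\theta^t)|\le1/(bk^3)$ whenever $s<t$, then

$$\min_{s\le k}|g_s(\theta^s)|\le\frac{C_1}b\Big(\frac Nk\Big)^\nu$$

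for an absolute constant $C_1$.

*Proof.* Rescale the cube to $[0,1]^N$, with coordinates $\zeta_i$. Then

$$bg_s=\beta_s+\frac1N\sum_if_{s,i}(\zeta_i),$$

where each $f_{s,i}$ is convex, $1$-Lipschitz and zero at $0$. The hypothesis at $\theta^{k+1}$ gives $|\beta_s|\le2$. For each such $f$, integration by parts gives

$$f(\zeta)=f(1)\zeta+\sum_{q\ge1}a_q\sin(\pi q\zeta),\qquad a_q=-\frac2{(\pi q)^2}\int_{(0,1)}\sin(\pi q\zeta)\,df'(\zeta).$$

The measure $df'$ has mass at most $2$, so $|a_q|\le Cq^{-2}$ and the series converges uniformly. In the smooth case $|f''|\le1$, and Bessel's inequality gives $\sum_qq^4a_q^2\le C$. In both cases,

$$\sum_{q\ge D}a_q^2\le CD^{-2\nu-1}\qquad(D\ge1).$$

Let $\mathbf G=[bg_s(\theta^t)]_{s,t\le k}$. The frequencies $D\le q<2D$ contribute to $\mathbf G$ the product of a $k\times ND$ matrix of coefficients, each divided by $N$, and an $ND\times k$ matrix of sines. Their Frobenius norms are at most $C(kD^{-2\nu-1}/N)^{1/2}$ and $(kND)^{1/2}$. The product has nuclear norm at most $CkD^{-\nu}$.

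Summing over dyadic ranges, the contribution $\mathbf E_D$ of all frequencies $q\ge D$ satisfies

$$\|\mathbf E_D\|_*\le CkD^{-\nu},\qquad\operatorname{rank}(\mathbf G-\mathbf E_D)\le1+ND\le2ND.$$

Hence $\sigma_{3ND}(\mathbf G)\le\sigma_{ND}(\mathbf E_D)\le CkD^{-\nu}/(ND)$. The affine terms have nuclear norm at most $3k$, so also $\sigma_j(\mathbf G)\le Ck/j$. Use the first estimate with $D=\lfloor j/(3N)\rfloor$ when $j\ge3N$, and the second otherwise. This yields

$$\sigma_j(\mathbf G)\le CkN^\nu j^{-1-\nu},\qquad1\le j\le k.\tag{7}$$

Setting the entries above the diagonal to zero changes $\mathbf G$ by at most $k^{-2}$ in operator norm. The resulting triangular matrix still satisfies (7), with a larger constant. Its determinant gives

$$\prod_{s=1}^k|bg_s(\theta^s)|\le\frac{(CkN^\nu)^k}{(k!)^{1+\nu}}\le\big(C_1(N/k)^\nu\big)^k.\qquad∎$$

> **Algorithm 1: Input-Output Map Update with a Sample Buffer**
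>
> **Initialize:** Given integers $K,b\ge1$, set $\varrho=1/(bK^3)$ and $\eta=(C_1+1)(N/K)^\nu/b$. Divide $[0,1]^N$ into $b^N$ closed cubes of side $1/b$. Start in the first cube with an empty buffer.
>
> Throughout, $V$ is the set of points $\theta$ in the current cube with $|g(\theta)|\le\varrho$ for every buffered residual $g$.
>
> **For** $t=1,\dots,T$:
> - Announce the lexicographically least point $\theta(t)$ of $V$.
> - If $|e(t)|>\eta$, round each entry of $(u(t),\widehat y(t))$ to within $\varrho/2$, keeping the inputs in $[0,1]$, and add the sample to the buffer.
> - If $V$ is now empty, clear the buffer and move to the next cube.

**Theorem 2** *(Regret of Algorithm 1).* Let Assumptions 1 and 2 hold, with the inputs chosen arbitrarily. Algorithm 1 keeps at most $K-1$ samples between steps. If $X=1+T(N/K)^{2\nu}$ and $b=\lfloor X^{1/(N+2)}\rfloor$, then

$$\mathcal R_T\le CNX^{N/(N+2)}.$$

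In particular, $K=\lceil N\sqrt T\rceil$ gives $\mathcal R_T\le CN$. Under (2), there is a deterministic $S$-bit rule with

$$\mathcal R_T\le CN\Big[1+T\Big(\frac{N^2\log_2T}S\Big)^{2\nu}\Big]^{N/(N+2)}.\tag{8}$$

*Proof.* Rounding changes a residual by at most $\varrho$ everywhere. Thus $\theta^\star$ satisfies every buffered constraint, and a cube containing it is never left. The algorithm is therefore well defined.

Call a sample *retained* if $V$ remains nonempty after it is added. Take any $k\le K$ samples retained in one cube, in time order. Let $\theta^1,\dots,\theta^k$ be the estimates at which they were observed, and let $\theta^{k+1}$ be a point of $V$ after the last was added. By Lemma 5, one of these samples has

$$|e(t)|\le\frac{C_1}b\Big(\frac Nk\Big)^\nu+\varrho\le\frac{C_1+1}b\Big(\frac Nk\Big)^\nu.$$

For $k=K$ this contradicts $|e(t)|>\eta$, so each cube has at most $K-1$ retained samples.

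The same inequality bounds the $k$th largest retained error by $C(N/k)^\nu$. All errors are at most $1$, and each cube has at most one added sample that is not retained. The added samples therefore cost at most $CN$ per cube. Every other step costs at most $\eta^2$. Since $b\ge\frac12X^{1/(N+2)}$,

$$\mathcal R_T\le CNb^N+T\eta^2\le CNb^N+CX/b^2\le CNX^{N/(N+2)}.$$

For (8), take $K=1+\lfloor S/(C_2N\log_2T)\rfloor$. By (2), we have $N,K\le T$ and $b^N\le X\le T^5$. The cube index and the buffer length occupy at most $8\log_2T\le S/2$ bits. Each measurement lies within $2$ of the known value $\widehat y_0(0)$, so a rounded sample occupies $O(N\log T)$ bits. For a large absolute constant $C_2$, the buffer fits in the remaining $S/2$ bits. ∎

Algorithm 1 is centralized, and finding a point of $V$ may be computationally expensive. It serves to identify memory as the cause of the lower bound.

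## VI. Application to Latest-Measurement Updates

Define the minimax regret

$$\mathcal R^\star(N,S,T)=\sup_{\text{models}}\ \inf_{S\text{-bit rules}}\ \sup_{\theta^\star,\kappa}\ \mathbb E\mathcal R_T$$

under Assumptions 1–3. Substituting into Theorem 1 and (8) gives the following.

**Corollary 1** *(The cost of discarding history).* Fix $N\ge50$ and let $T\to\infty$, with $S$ satisfying (2).

(i) If $S=T^{o(1)}$, then $T^{1-150/N-o(1)}\le\mathcal R^\star\le O(T^{1-2/(N+2)})$.

(ii) The guarantee $\mathcal R^\star=O(\sqrt T)$ requires $S=\Omega(T^{(N-300)/(8N+300)})$. It is attainable with $O(T^{1/4}\log T)$ bits, and with $O(T^{1/6}\log T)$ bits for smooth models.

The separation is exponential in the size of the network. Take $T=2^N$, and let $S\ge N^2$ be polynomial in $N$. For large $N$, Theorem 1 keeps the error above $cN^{-8}S^{-2}$ for $2^N$ consecutive steps with probability at least $1/2$. On the same model, Algorithm 1 with $b=1$ and a polynomially larger buffer makes only polynomially many errors of that size.

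We finally turn to the regret used in [1]. For a model with $d_y$ outputs and the Laplacian $\mathbf P$ of a connected undirected graph on the $N$ sub-systems, let

$$f_t(\theta,w)=\frac1{2N^2}\big\|\Phi(u(t),\theta)-1_N\otimes\widehat y(t)-(\mathbf P\otimes\mathbf I_{d_y})w\big\|^2,$$

where $\Phi$ stacks the $N$ local outputs. The *surrogate regret* is $\sum_tf_t(\theta(t),w(t))-\min_{\theta,w}\sum_tf_t(\theta,w)$.

**Corollary 2** *(Surrogate regret).* Let (2) hold, and let $\varepsilon$ be as in Theorem 1. There is a model with $d_y=O(N\log T)$ outputs, whose local maps are $1$-Lipschitz and componentwise convex, with the following property. For every $S$-bit rule, some $\theta^\star$ and $\kappa$ make the expected surrogate regret at least $T\varepsilon^2/(4Nd_y)$, however $w(t)$ is chosen.

*Proof.* Put $d_y=r+3$, which is $O(N\log T)$ by (2) and (4). Give sub-system $i$ the map

$$d_y^{-1/2}\big(\phi_i(\bar u_0,\theta_i),\dots,\phi_i(\bar u_{r+1},\theta_i),\phi_i(u_i,\theta_i)\big).$$

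Modify $\kappa_\xi$ by replacing every probe $p\le r+1$ with probe $0$. The nominal data for this model are a known function of the original probe. A rule for it thus defines an $S$-bit rule for the scalar model, to which we apply the proof of Theorem 1.

The scalar error, divided by $\sqrt{d_y}$, is a component of the vector error. With probability at least $1/2$, the vector error therefore has squared norm at least $\varepsilon^2/d_y$ at every step. Since $1_N^\top\mathbf P=0$, the $N$ blocks inside the norm defining $f_t$ average to the vector error. Hence $f_t(\theta(t),w(t))\ge\varepsilon^2/(2Nd_y)$ on this event.

Every symbol test applied vanishes term by term at $\theta^\star$. Consequently $\Phi(u(t),\theta^\star)-1_N\otimes\widehat y(t)$ is independent of $t$. Its blocks sum to zero, so it lies in the range of $\mathbf P\otimes\mathbf I_{d_y}$. The minimum in the surrogate regret is therefore zero. ∎

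With $O(\log T)$ bits per stored number, the algorithm of [1] keeps $O(N^2\log^2T)$ bits on this model. For fixed $N>300$, Corollary 2 shows that no rule with that much memory satisfies an $O(\sqrt T)$ surrogate regret bound uniformly over convex $1$-Lipschitz models. This remains true if the constant may grow polynomially with $d_y$.

## VII. Conclusion

For networked convex models with scalar inputs and parameters and exact closed-loop data, stored samples give regret $O(N)$. With $T^{o(1)}$ bits of state, the best worst-case regret of a parameter update is $T^{1-\Theta(1/N)}$, so the $\sqrt T$ rate requires polynomial memory in large networks.

The constants $150$ and $16$ have not been optimized. For large $N$, the memory exponent needed for $\sqrt T$ regret lies between $1/8-O(1/N)$ and $1/4$, or $1/6$ for smooth models, and its exact value remains open. We also leave open whether a comparable lower bound holds for randomized rules when the inputs are fixed in advance.
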